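\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem*{convention}{Conventions}
\newcommand{\GF}{\mathrm{GF}}
\newcommand{\PG}{\mathrm{PG}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{On the Base Fields of Multicast Networks\\ with Three or Four Source Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The spectrum of a single-source multicast network is the set of prime powers $q$ for which it has a scalar linear solution over $\GF(q)$. A spectrum contains all large prime powers and is closed under taking powers. We prove that every set with these two properties is the spectrum of a network with only \emph{four} source symbols, and that three source symbols suffice if the least element of the set is at least $6000$. The number four is optimal: a network with three source symbols that is linearly solvable over $\GF(2)$ is linearly solvable over every $\GF(q)$ with $q\not\equiv 3,5,6 \pmod 7$. In particular, whenever $q'$ is not a power of $q$, some network with four source symbols is linearly solvable over $\GF(q)$ but not over $\GF(q')$. This extends the families of such pairs found by Sun, Li and Li to all possible pairs, and answers their question on fields of the same odd characteristic.
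\end{abstract}

\section{Introduction}
In a multicast network, one source sends $\omega$ symbols of a base field to several receivers through a directed acyclic multigraph with unit-capacity edges. The network is \emph{linearly solvable} over $\GF(q)$ if the nodes can forward $\GF(q)$-linear combinations of their inputs so that each receiver recovers all $\omega$ symbols. We call the set of such $q$ the \emph{spectrum} of the network, and $\omega$ its \emph{source dimension}.

Provided that each receiver has maximum flow $\omega$, every sufficiently large field yields a solution \cite{LYC,Jaggi}. For $\omega\le2$, a solution over one field gives a solution over every larger field \cite{LL,FS}. Sun, Yin, Li and Long \cite{SYLL} showed that this fails for $\omega\ge3$. Thus the least size $q_{min}$ of a field with a solution can be smaller than the greatest size $q^*_{max}$ of a field without one. Sun, Li and Li \cite{SLL} then determined the spectra of a class of five-layer networks in terms of multiplicative subgroups. They obtained networks solvable over $\GF(q)$ but not over a larger $\GF(q')$ for $(q,q')=(2^{2k},2^{2k+1})$ with $k\ge2$, and for infinitely many pairs in any two distinct characteristics. Their class gives no such pair in a common odd characteristic, and they asked whether any multicast network does. Vector codes on the same class were studied in \cite{SYLYL}.

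For networks with arbitrary demands, one can encode polynomial equations \cite{DFZ}, and solvability over one finite field forces solvability over another only if the first is a subfield of the second \cite{CZ}. Those constructions do not produce multicast networks, whose receivers only require certain determinants to be nonzero.

In this paper we determine all spectra at each fixed source dimension $\omega\ge4$, and show that dimension three behaves differently. Call a set $S$ of prime powers \emph{admissible} if it omits only finitely many prime powers and $q\in S$ implies $q^k\in S$ for all $k\ge1$. Every spectrum is admissible. The paper proceeds as follows.

\begin{itemize}
\item In Sec.~\ref{sec:net}, we build a network that is solvable over every field whose size lies in a given admissible set. A solution over any other field yields a colored configuration of projective points.
\item In Sec.~\ref{sec:sub}, we show that such a configuration forces a subfield relation, if its rank is at least four, or if its rank is three and the fields indexing the colors are large.
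\item In Sec.~\ref{sec:main}, we deduce that \emph{every} admissible $S$ is a spectrum at every source dimension $\omega\ge4$, and also at $\omega=3$ if $\min S\ge6000$. This determines all pairs $q_{min}<q^*_{max}$ that occur.
\item In Sec.~\ref{sec:three}, we show that at $\omega=3$, solvability over $\GF(2)$ implies solvability over every $\GF(q)$ with $q\not\equiv3,5,6\pmod7$. Hence four is the least source dimension that realizes all admissible sets.
\end{itemize}

Several ingredients have classical origins. Colored sets in which a line through two colors must meet a third go back to Edelstein and Kelly \cite{EK}, and reading arithmetic from collinearity goes back to von Staudt. In rank three we use an approximate version of the correspondence between nets and pencils of curves (see Falk and Yuzvinsky \cite{FY}), followed by a majority argument in the style of Blum, Luby and Rubinfeld \cite{BLR}. The lattice in Sec.~\ref{sec:three} is the well-known one attached to the Klein quartic \cite{Elkies}.

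Our networks are explicit, but far larger than those of \cite{SLL}. The parameter that we optimize is the source dimension.

\section{Point Configurations and Linear Solvability of Multicast Networks}\label{sec:net}

\begin{convention}
We use the model of \cite{SYLL,SLL}. The source has $\omega$ outgoing edges, and there are $\omega$ edge-disjoint paths from it to each receiver. A linear code over a field $K$ assigns a coding vector in $K^\omega$ to each edge. The edges leaving the source carry the unit vectors, and any other edge carries a linear combination of the vectors entering its tail. The code is a solution if the vectors entering each receiver span $K^\omega$. All codes in this paper are scalar.

Throughout, $K$ is a finite field, $R=F_1\times\cdots\times F_r$ is a product of finite fields, and $q_0=\min_i|F_i|$. A vector of $R^\omega$ has one component in each $F_i^\omega$. Vectors of $R^\omega$ are \emph{independent} if their components in $F_i^\omega$ are linearly independent for every $i$. Every independent family extends to a basis, and $\mathrm{GL}_\omega(R)$ is transitive on ordered bases. A \emph{point} of $R^\omega$ is a submodule $Ra$ with all components of $a$ nonzero, and we denote it by any of its generators. A \emph{line} is a submodule $Ra+Rb$ with $a,b$ independent. The point of $\PG(\omega-1,K)$ spanned by a nonzero $u\in K^\omega$ is written $[u]$.
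\end{convention}

\begin{definition}
An \emph{$(R,K)$-configuration of rank $\omega$} assigns to each point $a$ of $R^\omega$ a nonempty set $X_a$ of points of $\PG(\omega-1,K)$, subject to two conditions.
\begin{itemize}
\item[(I)] If $a_1,\dots,a_\omega$ are independent and $x_i\in X_{a_i}$, then $x_1,\dots,x_\omega$ are linearly independent.
\item[(C)] If $a,b$ are independent, $x\in X_a$ and $y\in X_b$, then the line $xy$ meets $X_c$ for every point $c$ on $Ra+Rb$.
\end{itemize}
\end{definition}

By extension to a basis, (I) also holds for shorter independent families. In particular, $X_a\cap X_b=\emptyset$ when $a,b$ are independent.

\begin{algorithm}\label{alg}
The input is an admissible set $S$ and an integer $\omega\ge3$. Choose an integer $Q\ge2$ such that $S$ contains all prime powers larger than $Q$, and put
\[
n=\omega Q^\omega,\qquad R=\prod_{q\in S,\ q<n}\GF(q).
\]
As $S$ contains a power of $2$ in $(Q,2Q]$, the product is nonempty and $q_0=\min S$. A \emph{label} is a pair $(a,j)$, where $a$ is a point of $R^\omega$ and $1\le j\le n$. Let $J$ be $Q^\omega$ times the number of labels.

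The network $\cN_{S,\omega}$ is built from labeled \emph{links}. A link is an edge between two newly created nodes. It \emph{feeds} a node $v$ if there is an edge from its head to $v$.

\smallskip\noindent\underline{\emph{Step 1}}. Join the source to a hub by $\omega$ parallel edges. For each label, create a link of level $0$ with that label, and join the hub to its tail by $\omega$ parallel edges.

\smallskip\noindent\underline{\emph{Step 2}}. For $k=1,\dots,J$, create the links of level $k$ from those of lower levels as follows.
\begin{enumerate}[a)]
\item For every two links labeled $(a,j),(b,j)$ with $a,b$ independent, and every point $c$ on $Ra+Rb$, create a link labeled $(c,j)$ whose tail is fed by these two.
\item For every $\omega$ links labeled $(a,j_1),\dots,(a,j_\omega)$ with distinct $j_i$, and every $j$, create a link labeled $(a,j)$ whose tail is fed by these $\omega$ links.
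\end{enumerate}

\noindent\underline{\emph{Step 3}}. For every $\omega$ links labeled $(a_1,j_1),\dots,(a_\omega,j_\omega)$ with independent $a_i$ and distinct $j_i$, create a receiver fed by them. \hfill$\blacksquare$
\end{algorithm}

\begin{lemma}\label{lem:net}
The network $\cN_{S,\omega}$ is linearly solvable over $\GF(q)$ for every $q\in S$. If it is linearly solvable over a field $K$ with $|K|\le Q$, then there is an $(R,K)$-configuration of rank $\omega$.
\end{lemma}
\begin{proof}
Let $q\in S$. If $q<n$, let each link labeled $(a,j)$ carry the $\GF(q)$-component of a generator of $a$. If $q\ge n$, choose distinct $\gamma_1,\dots,\gamma_n\in\GF(q)$ and let that link carry $(1,\gamma_j,\dots,\gamma_j^{\omega-1})$. In both cases each link of Step 2 carries a combination of the vectors feeding it, and each receiver obtains a basis.

Now take a solution over $K$ with $|K|\le Q$. Every link feeds a receiver together with $\omega-1$ links of level $0$, so its coding vector is nonzero. Let $\Sigma_k$ be the set of triples $(x,a,j)$ such that some link of level at most $k$ has label $(a,j)$ and a coding vector spanning $x$. Since $\PG(\omega-1,K)$ has fewer than $Q^\omega$ points, there are fewer than $J$ possible triples. Hence $\Sigma_k=\Sigma_{k+1}$ for some $k<J$. Denote this set by $\Sigma$, and put
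\[
X_a=\{x:(x,a,j)\in\Sigma\text{ for all }1\le j\le n\}.
\]

Suppose that $(x_j,a,j)\in\Sigma$ for $j=1,\dots,n$. We claim that some $x_j$ lies in $X_a$. By the choice of $n$, one point $x$ occurs as $x_j$ for $\omega$ distinct indices. Step 2b) then puts $(x,a,j)$ in $\Sigma_{k+1}=\Sigma$ for every $j$, which proves the claim.

Applying the claim to the links of level $0$ gives $X_a\ne\emptyset$. In the situation of (C), Step 2a) gives for each $j$ a triple $(z_j,c,j)\in\Sigma_{k+1}=\Sigma$ with $z_j$ on $xy$, and the claim yields (C). Finally, if $a_1,\dots,a_\omega$ are independent and $x_i\in X_{a_i}$, then links witnessing the triples $(x_i,a_i,i)$ feed a common receiver. This gives (I).
\end{proof}

\section{A Subfield Criterion}\label{sec:sub}

If some $F_i$ embeds in $K$, then taking $F_i$-components gives an $(R,K)$-configuration in which every $X_a$ is a single point. In general the sets $X_a$ may be large, and a line may meet one of them several times. To prove a converse, we first show that multiple intersections cannot be too frequent.

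Fix a configuration of rank $3$. Write $m_a=|X_a|$, and $\mu_a(L)=|L\cap X_a|$ for a line $L$ of $\PG(2,K)$. For a line $\ell$ of $R^3$, let $\cL_\ell$ be the set of lines $L$ that meet $X_c$ for every point $c$ on $\ell$. By (C), any independent $a,b$ on $\ell$ satisfy
\begin{equation}\label{eq:cross}
\sum_{L\in\cL_\ell}\mu_a(L)\mu_b(L)=m_am_b.
\end{equation}
A \emph{flag} is a pair $(a,\ell)$ with $a$ on $\ell$. For a flag, put
\[
P(a,\ell)=\sum_{L\in\cL_\ell}\mu_a(L)\bigl(\mu_a(L)-1\bigr).
\]
This counts the ordered pairs of distinct points of $X_a$ that span a line of $\cL_\ell$. In particular, $P(a,\ell)\le m_a^2$.

\begin{lemma}\label{lem:pairs}
For each point $a$, the average of $P(a,\ell)$ over the lines $\ell$ through $a$ is at most $m_a(m_a-1)/(q_0+1)$.
\end{lemma}
\begin{proof}
A line through $a$ is specified by choosing, for each $i$, one line from a pencil of $|F_i|+1$ lines. Independently for each $i$, choose a uniformly random sequence of $q_0+1$ distinct members of the pencil. These sequences define lines $\ell_0,\dots,\ell_{q_0}$ through $a$, each uniformly distributed. If $\ell_j=Ra+Rb$ and $\ell_{j'}=Ra+Rc$ with $j\ne j'$, then $a,b,c$ are independent. By (I), $\cL_{\ell_j}$ and $\cL_{\ell_{j'}}$ are disjoint. Therefore $\sum_jP(a,\ell_j)\le m_a(m_a-1)$, and it remains to take expectations.
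\end{proof}

\begin{lemma}\label{lem:thin}
In every configuration of rank $3$, there are independent vectors $a,b$ and a line $L$ that meets each of $X_a$, $X_b$ and $X_{a+b}$ in exactly one point.
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

One more dimension turns this line into a plane on which we can compute.

\begin{theorem}\label{thm:four}
If there is an $(R,K)$-configuration of rank $\omega\ge4$, then some $F_i$ embeds in $K$.
\end{theorem}
\begin{proof}
Choose a point $c$ and $[y]\in X_c$. For a point $\bar a$ of $R^\omega/Rc$, let $\bar X_{\bar a}$ consist of the images in $K^\omega/Ky$ of the points of all sets $X_a$ such that $a$ projects to $\bar a$. Such an $a$ is independent of $c$, so these images are points. The sets $\bar X_{\bar a}$ form a configuration of rank $\omega-1$. Indeed, (I) follows by adjoining $c$ and $[y]$, and (C) follows because every point on $R\bar a+R\bar b$ lifts to a point on $Ra+Rb$. By repeating this contraction, we may assume that $\omega=4$.

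Contract once more, at $c$ and $[y]\in X_c$, and apply Lemma~\ref{lem:thin}. We obtain vectors $\bar a,\bar b$ and a line meeting $\bar X_{\bar a},\bar X_{\bar b},\bar X_{\bar a+\bar b}$ in one point each. These three points are distinct, so they can be written $[\bar u],[\bar v],[\bar u+\bar v]$. Choose lifts $a,b,u,v$ with $[u]\in X_a$ and $[v]\in X_b$, and let $\Pi$ be the plane spanned by $[u],[v],[y]$. Then:
\begin{itemize}
\item[$(*)$] For every $x\in R$, the points of $\Pi$ in $X_{a+xc}$, $X_{b+xc}$ and $X_{a+b+xc}$ have the respective forms $[u+ky]$, $[v+ky]$ and $[u+v+ky]$, with $k\in K$.
\end{itemize}
Define three subsets of $R\times K$:
\begin{align*}
\Gamma_1&=\{(x,k):[u+ky]\in X_{a+xc}\},\\
\Gamma_2&=\{(x,k):[v+ky]\in X_{b+xc}\},\\
\Gamma_3&=\{(x,k):[u+v+ky]\in X_{a+b+xc}\}.
\end{align*}

\emph{Addition.} Let $(x,k)\in\Gamma_1$ and $(x',k')\in\Gamma_2$. By (C), the line through $[u+ky]$ and $[v+k'y]$ meets $X_{a+b+(x+x')c}$. By $(*)$, it can only do so at $[u+v+(k+k')y]$. Hence $\Gamma_1+\Gamma_2\subseteq\Gamma_3$. The same argument gives $\Gamma_3-\Gamma_2\subseteq\Gamma_1$ and $\Gamma_3-\Gamma_1\subseteq\Gamma_2$. Since $(0,0)\in\Gamma_1\cap\Gamma_2$, the three sets coincide and form an additive group $\Gamma$. Applying (C) to $[u]\in X_a$ and $[y]\in X_c$ shows that $(1,k_0)\in\Gamma$ for some $k_0$.

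\emph{Multiplication.} Let $t\in R$. The line through $[u]$ and $[v]$ contains a point of $X_{a+tb}$. As $a+tb$ and $b$ are independent, this point is not $[v]$, so it is $[u+\kappa v]$ for some $\kappa\in K$. Let $(x,k)\in\Gamma$. Since
\[
(a+tb)-t(b+xc)=a-txc,
\]
the line through $[u+\kappa v]$ and $[v+ky]$ meets $X_{a-txc}$. By $(*)$, it does so at $[u-\kappa ky]$. Thus $(tx,\kappa k)\in\Gamma$. It follows that the subring
\[
\Lambda=\{\lambda\in R\times K:\lambda\Gamma\subseteq\Gamma\}
\]
projects onto $R$.

\emph{The embedding.} The set $I=\{x\in R:(x,0)\in\Gamma\}$ is therefore an ideal of $R$. It is proper, because $1\in I$ would give $[u]\in X_a\cap X_{a+c}$. The projection $K_0$ of $\Lambda$ to $K$ is a subring of a finite field, and so is a field. If $(t,0)\in\Lambda$, then $(t,0)=(t,0)(1,k_0)\in\Gamma$, and $t\in I$. Consequently the rule $\kappa\mapsto t+I$, for $(t,\kappa)\in\Lambda$, defines a surjective ring homomorphism $K_0\to R/I$. As $K_0$ is a field and $R/I\ne0$, this is an isomorphism. A quotient of $R$ that is a field is isomorphic to some $F_i$.
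\end{proof}

In rank three the same conclusion holds when all the $F_i$ are large, by a different argument. We have not tried to optimize the constant, but Lemma~\ref{lem:klein} below shows that some restriction is needed.

\begin{theorem}\label{thm:three}
If there is an $(R,K)$-configuration of rank $3$ and $q_0\ge6000$, then some $F_i$ embeds in $K$.
\end{theorem}
\begin{proof}
See Appendix B.
\end{proof}

\section{Construction of Multicast Networks with Prescribed Spectrum}\label{sec:main}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $S$ be a set of prime powers.
\begin{enumerate}[a)]
\item For each $\omega\ge4$, the set $S$ is the spectrum of a multicast network of source dimension $\omega$ if and only if it is admissible.
\item The same equivalence holds for $\omega=3$, provided that $S$ has no element smaller than $6000$.
\end{enumerate}
\end{theorem}
\begin{proof}
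A spectrum contains every prime power that is at least the number of receivers \cite{Jaggi}, and a solution over a field is a solution over each extension. So every spectrum is admissible.

Conversely, let $S$ be admissible. By Lemma~\ref{lem:net}, the spectrum of $\cN_{S,\omega}$ contains $S$. Suppose that this network is solvable over a field $K$ with $|K|\notin S$. Then $|K|\le Q$, so there is an $(R,K)$-configuration of rank $\omega$. By Theorem~\ref{thm:four} in case a), and by Theorem~\ref{thm:three} in case b), $|K|$ is a power of an element of $S$. This contradicts admissibility.
\end{proof}

\begin{corollary}\label{cor:pairs}
Let $q,q'$ be prime powers. There is a multicast network of source dimension $4$ that is linearly solvable over $\GF(q)$ but not over $\GF(q')$ if and only if $q'$ is not a power of $q$. If in addition $q<q'$, the network can be chosen with $q_{min}=q$ and $q^*_{max}=q'$. When $6000\le q<q'$, both statements also hold at source dimension $3$.
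\end{corollary}
\begin{proof}
Necessity is clear. For sufficiency, apply Theorem~\ref{thm:main} to the set consisting of the powers of $q$ and all prime powers larger than $q'$.
\end{proof}

Taking $q=p^k$ and $q'=p^{k'}$, with $p$ odd and $k<k'$, answers the problem in \cite[Sec.~IV]{SLL}: the required network exists exactly when $k\nmid k'$. The case $q=2$ shows that solvability over $\GF(2)$ does not imply solvability over all finite fields, contrary to a claim in the preprint \cite{Ambadi}.

\section{An Obstruction at Source Dimension Three}\label{sec:three}

We next show that three source symbols do not suffice in general. Let
\[
\alpha=\frac{1+\sqrt{-7}}2,\qquad \beta=\bar\alpha=1-\alpha,\qquad \cO=\mathbb Z[\alpha],\qquad
H=\begin{bmatrix}2&1&1\\1&2&\alpha\\1&\beta&2\end{bmatrix}.
\]
Then $\alpha\beta=2$, $\cO/\alpha\cO=\GF(2)$ and $\beta\equiv1\pmod\alpha$. The Hermitian matrix $H$ has leading principal minors $2,3,1$, so it is positive definite and invertible over $\cO$. Call $x\in\cO^3$ a \emph{root} if $x^*Hx=2$, where $x^*$ is the conjugate transpose. The three unit vectors are roots.

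\begin{lemma}\label{lem:klein}
Every root is nonzero modulo $\alpha$. Moreover:
\begin{enumerate}[a)]
\item If $x,y$ are roots that are distinct modulo $\alpha$, then some $\cO[1/2]$-linear combination of them is a root congruent to $x+y$ modulo $\alpha$.
\item If three roots are linearly independent modulo $\alpha$, then their determinant is a unit of $\cO[1/2]$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix C.
\end{proof}

\begin{theorem}\label{thm:klein}
If a multicast network of source dimension $3$ is linearly solvable over $\GF(2)$, then it is linearly solvable over every $\GF(q)$ with $q\not\equiv3,5,6\pmod7$.
\end{theorem}
\begin{proof}
For even $q$ this is clear, so let $q$ be odd. Let $(f_e)$ be the coding vectors of a binary solution. We lift them, in topological order, to a code over $\cO[1/2]$ in which each edge $e$ carries $0$ if $f_e=0$, and a root congruent to $f_e$ modulo $\alpha$ otherwise.

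The source edges keep the unit vectors. Any other nonzero $f_e$ is a sum of linearly independent binary vectors entering the tail of $e$. Applying Lemma~\ref{lem:klein}a) at most twice gives its lift. By Lemma~\ref{lem:klein}b), each receiver then obtains three vectors whose determinant is a unit.

By quadratic reciprocity, the hypothesis on $q$ says that $-7$ is a square, possibly zero, in $\GF(q)$. Hence there is a ring homomorphism $\cO[1/2]\to\GF(q)$. It maps the lifted code to a solution over $\GF(q)$.
\end{proof}

\begin{corollary}
Four is the least source dimension at which every admissible set is a spectrum.
\end{corollary}
\begin{proof}
The set of all prime powers other than $7$ is admissible. It is not a spectrum at $\omega=3$ by Theorem~\ref{thm:klein}, nor at $\omega\le2$, where solvability passes to all larger fields \cite{LL,FS}. Now apply Theorem~\ref{thm:main}a).
\end{proof}

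\noindent\textbf{Problem}. Which admissible sets with least element below $6000$ are spectra at source dimension $3$? In particular, does every admissible set that omits $2$ occur?

\section{Summary}
At each source dimension $\omega\ge4$, the set of base fields of a multicast network obeys no restriction other than containing all large fields and being closed under extension. At source dimension three the same is true for sets with $q_{min}\ge6000$. It is not true for all sets, because binary solutions in that dimension lift to characteristic zero. The remaining spectra in dimension three, and the least number of edges needed for a given spectrum, are not determined here.

\section*{Appendix. Theorem and Lemma Proofs}

In Appendices A and B, a \emph{triad} consists of the points $a,b,a+b$, where $a,b\in R^3$ are independent. These points are pairwise independent and lie on a line $\ell$. A \emph{random triad} comes from a uniformly random independent pair. Since $\mathrm{GL}_3(R)$ is transitive on flags, each of its three flags is uniformly distributed. For a triad $a_1,a_2,a_3$ we abbreviate $m_i=m_{a_i}$, $\mu_i=\mu_{a_i}(L)$ and $P_i=P(a_i,\ell)$. Sums over $L$ run over $\cL_\ell$, where every $\mu_i$ is at least $1$.

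\subsection*{A. Proof of Lemma~\ref{lem:thin}}
Suppose that the lemma fails. We show that every triad then satisfies
\begin{equation}\label{eq:thick}
3(P_1+P_2+P_3)\ge m_1^2+m_2^2+m_3^2.
\end{equation}
Averaging (\ref{eq:thick}) gives $\E P(a,\ell)\ge\E m_a^2/3$ for a uniformly random flag. Since $q_0\ge2$, Lemma~\ref{lem:pairs} gives $\E P(a,\ell)\le\E[m_a(m_a-1)]/3$, a contradiction. To prove (\ref{eq:thick}), assume that $m_1$ is the largest of the $m_i$.

\emph{Case 1: $m_1\le m_2+m_3$.} There are complex numbers $\zeta_i$ of modulus $1$ with $\sum_im_i\zeta_i=0$. The cross terms in the following expression cancel by (\ref{eq:cross}):
\[
0\le\sum_L\Bigl|\sum_i\mu_i\zeta_i\Bigr|^2-\Bigl|\sum_im_i\zeta_i\Bigr|^2=\sum_L\sum_i\mu_i^2-\sum_im_i^2.
\]
The quantity $3\mu(\mu-1)-\mu^2$ equals $-1$ for $\mu=1$, and is at least $2$ for $\mu\ge2$. By assumption, each $L$ has some $\mu_i\ge2$. Thus $3\sum_i\mu_i(\mu_i-1)\ge\sum_i\mu_i^2$ for each $L$, and (\ref{eq:thick}) follows.

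\emph{Case 2: $m_1>\sigma:=m_2+m_3$.} Put $W=P_2+P_3+4m_2m_3$. From $P_i\le m_i^2$ and $m_2m_3\le\sigma^2/4$ we get $W\le3\sigma^2/2$. From $\mu_2+\mu_3\le2\mu_2\mu_3$ and (\ref{eq:cross}) we get
\[
\sum_L(\mu_2+\mu_3)^2\le W,\qquad \sum_L\mu_1(\mu_2+\mu_3)=m_1\sigma.
\]
Hence $\sum_L\mu_1^2\ge m_1^2\sigma^2/W$ by the Cauchy--Schwarz inequality, and $\sum_L\mu_1\le m_1\sigma/2$. Therefore
\[
3P_1-m_1^2\ge\Bigl(\frac{3\sigma^2}{W}-1\Bigr)m_1^2-\frac32\sigma m_1\ge\frac{3\sigma^4}{W}-\frac52\sigma^2.
\]
The last step holds because the quadratic in $m_1$ has leading coefficient at least $1$, and so increases for $m_1\ge\sigma$. Also,
\[
3(P_2+P_3)-m_2^2-m_3^2=3W-\sigma^2-10m_2m_3\ge3W-\frac72\sigma^2.
\]
The two lower bounds add up to $3(\sigma^4/W+W)-6\sigma^2\ge0$, which proves (\ref{eq:thick}). \hfill$\blacksquare$

\subsection*{B. Proof of Theorem~\ref{thm:three}}
We attach a polynomial to each $X_a$ and show that collinear points usually give a relation of low degree. The coefficients of these relations will define the embedding.

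\medskip\noindent\underline{\emph{Step 1: defects}}. Put $N_\ell=|\cL_\ell|$, and define the \emph{defect} of a flag by
\[
d(a,\ell)=\max\{0,\,1-N_\ell/m_a^2\}.
\]
Then $N_\ell\ge(1-d(a,\ell))m_a^2$. For independent $a,b$ on $\ell$, (\ref{eq:cross}) gives $N_\ell\le m_am_b$. Hence
\begin{align}
m_b&\ge(1-d(a,\ell))\,m_a,\label{eq:size}\\
0\le m_am_b-N_\ell&\le\bigl(d(a,\ell)+d(b,\ell)\bigr)\max\{m_a,m_b\}^2.\label{eq:excess}
\end{align}

Consider a triad, and put $n_i=N_\ell/m_i^2$ and $\epsilon_i=P_i/m_i^2$. Every positive integer $\mu$ satisfies $\mu^2\le1+\frac32\mu(\mu-1)$. For $i\ne j$, (\ref{eq:cross}) thus gives
\[
2\le\sum_L\Bigl(\frac{\mu_i^2}{m_i^2}+\frac{\mu_j^2}{m_j^2}\Bigr)\le n_i+n_j+\frac32(\epsilon_i+\epsilon_j).
\]
Since $n_in_j\le1$, at most one $n_i$ exceeds $1$. If one does, use the displayed inequality for the other two indices. Otherwise, add it over all three pairs. In either case $\sum_id(a_i,\ell)\le\frac32\sum_i\epsilon_i$. Averaging over triads and using Lemma~\ref{lem:pairs}, we obtain for a uniformly random flag
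\begin{equation}\label{eq:mean}
\E\,d(a,\ell)\le\frac{3}{2(q_0+1)}.
\end{equation}

\medskip\noindent\underline{\emph{Step 2: relations}}. Regard each point of $\PG(2,K)$ as a linear form in $z=(z_1,z_2,z_3)$, with a fixed scaling. Let $\Phi_a$ be the product of the forms in $X_a$, so that $\deg\Phi_a=m_a$. A line $L$ corresponds to a point of the dual plane, at which $\Phi_a$ vanishes exactly when $L$ meets $X_a$. By (I), $\Phi_a$ and $\Phi_b$ are coprime for independent $a,b$. For a basis $a,b,c$, the forms $\Phi_a,\Phi_b,\Phi_c$ have no common projective zero over the algebraic closure $\bar K$.

We use two standard facts on complete intersections in three variables \cite[Chs.~17--18]{Eisenbud}.
\begin{itemize}
\item[(F1)] The quotient of $\bar K[z]$ by two coprime forms of degrees $m,m'$ has dimension $mm'$ in every large degree. A linear form vanishing at none of their common projective zeros is a non-zero-divisor on this quotient.
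\item[(F2)] Three forms with no common projective zero are a regular sequence, so their syzygies are generated by the Koszul syzygies. Hence a homogeneous linear relation among them with polynomial coefficients is trivial if its total degree is smaller than the sum of any two of their degrees.
\end{itemize}

Let $a,b$ be independent vectors, $\ell=Ra+Rb$, $t\in R$, and $\Delta=m_am_b-N_\ell$. We claim that there is a homogeneous identity over $K$ of the form
\begin{equation}\label{eq:rel}
C\,\Phi_{a-tb}=A\,\Phi_a-B\,\Phi_b,\qquad C\ne0,\quad\deg C\le\sqrt{2\Delta}.
\end{equation}
In large degree, evaluation at the $N_\ell$ points dual to $\cL_\ell$ maps $\bar K[z]/(\Phi_a,\Phi_b)$ onto $\bar K^{N_\ell}$. By (F1), its kernel has dimension $\Delta$. Take a linear form $\lambda$ as in (F1) and a large $j$. The linear map $C\mapsto\lambda^jC\Phi_{a-tb}$ sends the forms of degree $\lfloor\sqrt{2\Delta}\rfloor$ into this kernel. These forms make up a space of dimension greater than $\Delta$, so some $C\ne0$ is sent to zero. By (F1), $C\Phi_{a-tb}\in(\Phi_a,\Phi_b)$. This is a linear condition on $C$ defined over $K$, so it has a nonzero solution over $K$. The claim follows.

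Fix one identity (\ref{eq:rel}) for each choice of $a,b,t$, and call it the \emph{relation $(a,b;t)$}, with \emph{parameter} $t$. Its defect is defined as $d(a,\ell)+d(b,\ell)+d(a-tb,\ell)$. In $K(z)$, put
\[
\rho(a,b;t)=B/A,\qquad f_{a,b}(t)=\rho(a,b;t)/\rho(a,b;1),
\]
where a fraction with zero denominator is taken to be $0$.

\medskip\noindent\underline{\emph{Step 3: two tests}}. For a basis $a,b,c$ and $s,t\in R$, consider the following lists of four relations:
\begin{align*}
\mathsf M(s,t)&:\quad(a,b;s),\quad(b,c;t),\quad(a,c;st),\quad(a-sb,\,b-tc;\,-s),\\
\mathsf A(t)&:\quad(a,b;1),\quad(a,b;t),\quad(b-a,\,b;\,1),\quad(b-a,\,b;\,1-t).
\end{align*}
Denote the coefficients and the defect of the $i$th relation of a list by $A_i,B_i,C_i$ and $\delta_i$. The list \emph{passes} if $\sum_i\delta_i\le1/12$.

Suppose that a list passes, and let $m$ be the largest $m_x$ among the points $x$ occurring in it. Join two such points if they are independent and occur in a common relation. For both lists this graph is connected. Apply (\ref{eq:size}) along a simple path starting at a point with $m_x=m$. The steps use distinct flags, so every point of the list has $m_x\ge11m/12$. By (\ref{eq:excess}) and (\ref{eq:rel}),
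\[
\sum_i\deg C_i\le m\sum_i\sqrt{2\delta_i}\le m\sqrt{2/3}<5m/6.
\]

This has two consequences. First, every $A_i$ is nonzero: if $A=0$ in (\ref{eq:rel}), then $\Phi_b$, which is coprime to $\Phi_{a-tb}$, would divide $C$, whose degree is too small. Likewise $B_i\ne0$ whenever the parameter is $1$. Second, by (F2), every relation among $\Phi_a,\Phi_b,\Phi_c$ of degree at most $m+\sum_i\deg C_i<11m/6$ is trivial.

Suppose that $\mathsf M(s,t)$ passes. Note that $(a-sb)+s(b-tc)=a-stc$. Multiply the fourth relation by $C_1C_2C_3$ and substitute the other three:
\[
C_1C_2C_4(A_3\Phi_a-B_3\Phi_c)=C_2C_3A_4(A_1\Phi_a-B_1\Phi_b)-C_1C_3B_4(A_2\Phi_b-B_2\Phi_c).
\]
Comparing coefficients gives
\[
C_1C_4A_3=C_3A_4A_1,\qquad C_2A_4B_1=-C_1B_4A_2,\qquad C_2C_4B_3=-C_3B_4B_2.
\]
Hence $B_3/A_3=B_1B_2/(A_1A_2)$, that is,
\begin{equation}\label{eq:mult}
\rho(a,c;st)=\rho(a,b;s)\,\rho(b,c;t).
\end{equation}

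Suppose that $\mathsf A(t)$ passes. Its third and fourth relations express $\Phi_a$ and $\Phi_{a-tb}$ in terms of $\Phi_{a-b}$ and $\Phi_b$. Substituting the first relation into the third gives $B_3/A_3=-B_1/C_1$. Substituting the first two into the fourth gives
\[
C_1C_4A_2=C_2A_4A_1,\qquad C_1C_4B_2=C_2(A_4B_1+C_1B_4).
\]
Therefore $(B_2/A_2)/(B_1/A_1)=1+(C_1/B_1)(B_4/A_4)$, that is,
\begin{equation}\label{eq:add}
f_{a,b}(t)=1-f_{b-a,b}(1-t).
\end{equation}

Now fix $s,t$ and choose the basis uniformly at random. Each of the twelve flags of a list is then uniformly distributed. By (\ref{eq:mean}) and Markov's inequality, a list fails with probability at most
\[
\eta=\frac{216}{q_0+1}<\frac1{27}.
\]

\medskip\noindent\underline{\emph{Step 4: majority values}}. If $\mathsf M(t,1)$ and $\mathsf M(1,t)$ both pass, then (\ref{eq:mult}) gives $f_{a,b}(t)=f_{b,c}(t)$. So this equality fails with probability at most $2\eta$.

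Draw two independent pairs $(a,b)$ and $(a',b')$, uniformly and independently of each other. Then draw $(c,c')$ uniformly among the pairs for which every three consecutive terms of
\[
a,\ b,\ c,\ c',\ a',\ b'
\]
form a basis. Such pairs exist. In each component, take $c$ outside $\langle a,b\rangle\cup\langle a'\rangle$, and then $c'$ outside the three subspaces $\langle b,c\rangle$, $\langle c,a'\rangle$ and $\langle a',b'\rangle$; this is possible since $|F_i|\ge3$.

The distribution of the sequence is invariant under $\mathrm{GL}_3(R)$, so each of the four bases is uniform. Hence $f_{a,b}(t)=f_{a',b'}(t)$ with probability at least $1-8\eta$. Fixing a suitable $(a',b')$, we find for each $t\in R$ an element $f(t)\in K(z)$ such that
\[
\Pr\bigl[f_{a,b}(t)=f(t)\bigr]\ge1-8\eta.
\]

If $\mathsf M(s,t)$ and $\mathsf M(1,1)$ both pass, then $f_{a,c}(st)=f_{a,b}(s)f_{b,c}(t)$. As $2\eta+3\cdot8\eta<1$, there is a basis for which both pass and all three values agree with $f$. Thus $f(st)=f(s)f(t)$. In the same way, (\ref{eq:add}) and $17\eta<1$ give $f(1-t)=1-f(t)$. Finally, $f(1)=1$, because $f_{a,b}(1)=1$ whenever $\mathsf M(1,1)$ passes.

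\medskip\noindent\underline{\emph{Step 5: the embedding}}. Let $e_i\in R$ be the identity element of the factor $F_i$. Since $\prod_i(1-e_i)=0$ and $f(0)=0$, some $i$ has $f(1-e_i)=0$, and so $f(e_i)=1$. Then $f(t)=f(e_it)$ for all $t$. Thus $f$ induces a multiplicative map $g:F_i\to K(z)$ with $g(1)=1$ and $g(1-x)=1-g(x)$.

For $x\ne0$ we get $g(x-y)=g(x)(1-g(y/x))=g(x)-g(y)$. Choosing $w\notin\{0,y\}$ then gives $g(-y)=g(w-y)-g(w)=-g(y)$, which covers $x=0$. Hence $g$ is a field embedding. Its image is algebraic over $K$, and therefore lies in $K$. \hfill$\blacksquare$

\subsection*{C. Proof of Lemma~\ref{lem:klein}}
For integers $i,j$ we have $|i+j\alpha|^2=i^2+ij+2j^2$. The values up to $8$ are $0,1,2,4,7,8$. The value $1$ is attained only by $\pm1$, and the value $2$ only by $\pm\alpha,\pm\beta$.

We first show that no $v\in\cO^3$ has $v^*Hv=1$. Suppose otherwise, and put $w=Hv$. The vector $v$ is not a multiple of a unit vector, since $v^*Hv$ would then be even. So the Cauchy--Schwarz inequality gives $|w_i|^2<2$, and $w_i\in\{0,\pm1\}$. Computing $H^{-1}$, we find
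\[
1=w^*H^{-1}w=2w_1^2+3(w_2^2+w_3^2-w_1w_2-w_1w_3),
\]
which is impossible modulo $3$. It follows that no root lies in $\alpha\cO^3$ or in $\beta\cO^3$.

a) The roots $x,y$ are linearly independent modulo $\alpha$, and hence over $\mathbb C$. So $c=y^*Hx$ satisfies $|c|^2<4$, and $c\in\{0,\pm1,\pm\alpha,\pm\beta\}$. Both $x-cy$ and $y-\bar cx$ are roots. If $c\ne0$, then $c$ or $\bar c$ is congruent to $1$ modulo $\alpha$, and one of these two roots is as required.

Let $c=0$. The row vectors $x^*H$ and $y^*H$ are nonzero modulo $\alpha$, because $x,y\notin\beta\cO^3$. Modulo $\alpha$, both annihilate $x$ and $y$. A two-dimensional subspace of $\GF(2)^3$ is annihilated by only one nonzero functional. Hence $(x+y)^*H\equiv0\pmod\alpha$, which means that $x+y\in\beta\cO^3$. Then $(x+y)/\beta$ is a root congruent to $x+y$ modulo $\alpha$, and $1/\beta=\alpha/2\in\cO[1/2]$.

b) The determinant $D\in\cO$ is nonzero. Since $\det H=1$, the Gram determinant of the three roots is $|D|^2$. It equals $8$ if the roots are pairwise orthogonal. Otherwise some principal $2\times2$ minor of the Gram matrix is at most $3$, and Fischer's inequality gives $|D|^2\le3\cdot2=6$. Thus $D\bar D\in\{1,2,4,8\}$, and $D$ is a unit of $\cO[1/2]$. \hfill$\blacksquare$

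\end{document}
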